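\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Search and Rescue with Bayesian factors above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Search and Rescue game on the unordered leaves of a non-degenerate
pseudo-Bayesian tree has an explicit solution if the Bayesian factors are at
most one. We show that this is as far as it goes: computing the value is
strongly NP-hard already for $n$ locations and factors in $[1,1+n^{-11}]$.
We also disprove the backjumping conjecture of Brethouwer and Fokkink. If all
factors are at least one, then in the worst case backjumping loses a factor
$(1+o(1))\,n/\ln n$ of the value, while depth-first search loses a factor $2$.
For arbitrary factors depth-first search loses at most $17/8$.
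\end{abstract}
\maketitle

\section{Introduction}

In a search-and-rescue game (SR game) Hider picks one of $n$ locations and
Searcher goes through the locations in an order of her choice. The search of a
location may fail, and the first failure ends the operation. Searcher
maximizes the probability that all searches succeed up to and including that
of Hider's location. Hider minimizes it.

The game is due to Lidbetter~\cite{L}, who solved it for independent failures
and on trees, where a mix of depth-first searches is optimal. It has since
been studied on cycles~\cite{LX} and as a game on a polymatroid~\cite{HL}.
Brethouwer and Fokkink~\cite{BF} introduced correlated failures. They singled
out the \emph{completely reducible} distributions and represented these by
\emph{pseudo-Bayesian trees}. The locations are the leaves, every node has a
weight, and the probability that a set of locations is searched successfully
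is the product of the weights on the paths that join it to the root. The
weights of the internal nodes are the \emph{Bayesian factors}. If they are at
most one, then Lidbetter's solution applies \cite[Corollary~12]{BF}.

Factors above one describe negative correlation, and this case was left open.
Searcher now has a reason to move far away after each success. On the basis of
numerical experiments, Brethouwer and Fokkink conjectured that if all factors
are at least one, then an optimal strategy uses at least one
\emph{backjumping} search \cite[Conjecture~14]{BF}. In such a search, the
first two leaves that are visited below any node lie on different sides of
that node. For example, in Fig.~\ref{fig:five} a backjumping search visits $c$
first or second. We will see that an optimal Searcher never does this.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[nodes={draw,circle,minimum size=8mm,inner sep=1pt},->,
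 level distance=12mm,
 level 1/.style={sibling distance=38mm},
 level 2/.style={sibling distance=26mm},
 level 3/.style={sibling distance=13mm}]
\node {$w$}
 child { node {$w$}
   child { node {$w$}
     child { node [label=below:{$a$}] {$\frac12$} }
     child { node [label=below:{$a'$}] {$\frac12$} } }
   child { node {$w$}
     child { node [label=below:{$b$}] {$\frac12$} }
     child { node [label=below:{$b'$}] {$\frac12$} } } }
 child { node [label=below:{$c$}] {$\frac{12}{13}$} };
\end{tikzpicture}
\caption{Five locations and four Bayesian factors, all equal to
$w=1.001$.}\label{fig:five}
\end{figure}

Is there another rule that solves the game? If there is none, how good are the
two rules that we have, backjumping and depth-first search? We answer these
questions for an unordered set of locations. Like Lidbetter, we assume that
the tree is non-degenerate: weights are positive and those of the leaves are
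below one.

\medbreak
Section~\ref{sec:def} fixes the notation. Section~\ref{sec:jump} disproves the
conjecture and shows that, for factors at least one, the worst-case loss from
backjumping is a factor $(1+o(1))n/\ln n$. Section~\ref{sec:dfs} shows that
depth-first search does much better. It is optimal exactly if all factors
below the root are at most one, but it secures half of the value if all
factors are at least one, and one half is sharp. For arbitrary factors the
worst-case loss lies between $2.006$ and $2.125$. Section~\ref{sec:hard}
contains our main result. Computing the value is strongly NP-hard, even if the
only dependence is a very weak negative correlation within disjoint pairs of
locations. Unless P${}={}$NP, there is no efficient solution for factors above
one, and not even a fully polynomial approximation scheme.

Lidbetter and Lin~\cite{LL} proved NP-hardness for a related game with booby
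traps, in which Searcher selects a subset and solving the game amounts to
number partitioning. In our game she selects a permutation, and the difficulty
disappears if the correlation is removed. Correlated Bernoulli variables have
also been studied in sequential testing~\cite{GMS}, where the objective is the
expected number of tests and there is no Hider.

\section{Definitions and notation}\label{sec:def}

We follow the notation of~\cite{BF}. The set $X$ has $n\geq2$ locations, and
$Pr(S)$ is the probability that the searches of all $x\in S$ succeed. The odds
of failure are $o_x=(1-Pr(x))/Pr(x)$ and their sum is $O_X$. A search is a
bijection $\sigma\colon[n]\to X$, and the payoff against $x=\sigma(i)$ is
$\Pi(\sigma,x)=Pr(\sigma([i]))$. We also write $\Pi$ for the expected payoff
of mixed strategies, and $V$ for the value of the game. If we describe only
the beginning of a search, then it may be completed in any way.

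The locations are the leaves of a rooted tree in which each internal node has
two children. We write $X_v$ for the set of leaves below $v$. Each node has a
weight $w_v>0$, with $w_x<1$ for the leaves, and
\begin{equation}\label{eq:tree}
Pr(S)=\prod_{v\colon X_v\cap S\neq\emptyset}w_v .
\end{equation}
We call the weights of the internal nodes \emph{factors}. (In~\cite{BF} the
weight of a node is attached to its incoming edge.) Completely reducible
distributions have this form by \cite[Theorem~11]{BF}. Conversely, a
distribution of this form is completely reducible: split any subset at its
last common ancestor.

Let $Pr_v$ be defined by~\eqref{eq:tree} for the subtree with root $v$, and
put $P_v=Pr_v(X_v)$. Not all weights define a probability distribution, so our
examples need the following test.

\begin{lemma}\label{lem:valid}
Put $m_x=w_x$ for a leaf and $m_v=w_v(m_a+m_b-m_am_b)$ for a node with
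children $a,b$. The weights define a distribution if and only if all
$m_v\leq1$. In that case each $Pr_v$ is a distribution, under which $m_v$ is
the probability of at least one success.
\end{lemma}
\begin{proof}
Suppose that $Pr_a$ and $Pr_b$ are distributions as described. Take their
independent product, multiply the mass of each outcome with at least one
success by $w_v$, and give the remaining outcome mass $1-m_v$. By
inclusion-exclusion this is the only signed measure that produces $Pr_v$. It
is non-negative if and only if $m_v\leq1$. This proves sufficiency by
induction. It also proves necessity, because if $Pr$ is a distribution and $v$
is not the root, then $Pr_v$ is the conditional distribution given the success
of a leaf below the sibling of~$v$.
\end{proof}

From now on the weights define a distribution. Note that $Pr_v(x)<1$ for
$x\in X_v$, since otherwise $w_x=Pr_v(X_v)/Pr_v(X_v\setminus\{x\})$ would be
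one. In particular $P_v<1$.

\begin{definition}
A search is \emph{depth-first} if it visits each $X_v$ consecutively. It is
\emph{backjumping} if, for each internal node $v$, the first two locations
that it visits in $X_v$ lie below different children of $v$.
\end{definition}

\emph{Lidbetter's formula} is the recursion
\begin{equation}\label{eq:L}
L_x=w_x,\qquad
L_v=\frac{w_v(1-P_aP_b)}{\frac{1-P_a}{L_a}+\frac{1-P_b}{L_b}},
\end{equation}
for leaves $x$ and nodes $v$ with children $a,b$. We write $L$ for the result
at the root. We use the following known solution of the game.

\begin{theorem}[{\cite[Sections 3 and 4]{L}, \cite[Corollary 12]{BF}}]
\label{thm:known}
If all factors, except possibly that of the root, are at most one, then $V=L$.
If the locations are independent, then $V=(1-Pr(X))/O_X$.
\end{theorem}

We also borrow the telescoping identity behind the independent case. If $R_i$
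is the product of the weights of the first $i$ leaves of $\sigma$, then
\begin{equation}\label{eq:tele}
\frac{1-w_{\sigma(i)}}{w_{\sigma(i)}}\,R_i=R_{i-1}-R_i .
\end{equation}

\section{Backjumping Search and Rescue}\label{sec:jump}

In this section all factors are at least one.

\medbreak
\textbf{The game on five locations.}
Consider the tree of Fig.~\ref{fig:five}. From the bottom up, the numbers
$m_v$ of the internal nodes are at most $\frac34w$, $\frac{15}{16}w^2$ and
$\frac{207}{208}w^3$. These are below one, so we have a distribution.

Let Hider choose $a,a',b,b',c$ with probabilities proportional to
$1,1,1,1,\frac1{12}$. By~\eqref{eq:tele} the payoff of a search is
proportional to
\[
\sum_{i=1}^5(R_{i-1}-R_i)w^{k_i}
=(1-R_5)w^4-\sum_{i=1}^5(R_{i-1}-R_i)(w^4-w^{k_i}),
\]
where $k_i$ counts the internal nodes above the first $i$ locations. Only the
last sum depends on the search. If the search opens with one location from
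each of the pairs $\{a,a'\}$ and $\{b,b'\}$, then $k_1=3$, $k_2=4$ and the sum
equals $\frac12(w^4-w^3)$. Any other search has $k_2\leq3$ and
$R_2\leq\frac6{13}$, so the sum is at least $\frac7{13}(w^4-w^3)$. The best
responses are therefore exactly the searches that open with one location from
each pair.

Let Searcher draw uniformly from the best responses in which $c$ comes third.
Then $c$ is rescued with probability $\frac3{13}w^4$ and every other location
with probability
\[
\frac14\left(\frac{w^3}2+\frac{w^4}4+
\frac{12}{13}\Bigl(\frac{w^4}8+\frac{w^4}{16}\Bigr)\right)<\frac3{13}w^4 .
\]
If she draws uniformly from those in which $c$ comes last, then the other four
locations are again tied, but now they do better than $c$. Some mix of these
two strategies rescues all five locations with the same probability. This mix
and Hider's strategy are best responses to each other, so both are optimal.
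Any optimal Searcher strategy consists of best responses to this Hider
strategy, and none of these visits $c$ first or second. We have proved:

\begin{theorem}\label{thm:five}
There is a completely reducible distribution on five locations, with all
factors greater than one, for which no optimal Searcher strategy contains a
backjumping search. Conjecture~14 of~\cite{BF} is false.
\end{theorem}

The loss is small in this example, but it can be very large. Let $J$ be the
value of the game in which Searcher may only mix backjumping searches.

\medbreak
\textbf{The game on a caterpillar.}
Let the internal node $v_i$ have children $x_i$ and $v_{i+1}$ for $i<n$, where
$v_n=x_n$. Let all factors be one, so that the locations are independent. Put
$k=\lfloor\sqrt n\rfloor$ and $\lambda=\ln n+\ln\ln n$. The \emph{shallow}
locations $x_1,\ldots,x_k$ have odds $\lambda/k$ and the remaining \emph{deep}
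locations have odds $1/n$. The shallow locations all succeed with probability
$(1+\lambda/k)^{-k}=o(1/n)$. By Theorem~\ref{thm:known} we have
$V=(1+o(1))/\ln n$.

A backjumping search visits $x_i$ first or second among the leaves below
$v_i$. It therefore visits all shallow locations before its second deep
location. If Hider chooses a deep location uniformly, then the payoff is at
most $1/(n-k)+o(1/n)$. Hence
\begin{equation}\label{eq:cat}
V/J\geq(1-o(1))\,n/\ln n .
\end{equation}
All $m_v$ are strictly below one, and $V$ and $J$ depend continuously on the
weights. So~\eqref{eq:cat} persists for factors that are slightly greater than
one.

\medbreak
To see that no tree is asymptotically worse, we need a supply of backjumping
searches. We say that $v$ \emph{splits} $S\subset X$ if there are elements of
$S$ below both children of $v$.

\begin{lemma}\label{lem:extend}
Let $S\neq\emptyset$ be split by every node that has at least two elements of
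$S$ below it. Then some backjumping search begins with the elements of $S$. In
particular, a backjumping search can begin anywhere.
\end{lemma}
\begin{proof}
Call a sequence of distinct leaves \emph{good} if it satisfies the backjumping
condition at every node below which it visits at least two leaves. If a good
sequence is incomplete, take a node $u$ of minimal depth with $X_u$ unvisited
and append a leaf of $X_u$. If an ancestor of the new leaf had exactly one
visited leaf, then it had an unvisited child, so it is the parent of $u$ by
minimality. The longer sequence is therefore good.

Apply this first to the tree in which each maximal subtree with a single
element of $S$ is contracted to that element. We get an ordering of $S$ that
is good for the original tree. Then extend it in the original tree.
\end{proof}

\begin{theorem}\label{thm:jump}
The supremum of $V/J$ over all trees with $n$ leaves and all factors at least
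one is $(1+o(1))\,n/\ln n$.
\end{theorem}
\begin{proof}
The lower bound is~\eqref{eq:cat}. Write $O=O_X$, and let $W_v\geq1$ be the
product of the factors from the root down to and including the internal node
$v$. A subtree with $j\geq1$ elements of $S$ contains $j-1$ nodes that split
$S$. Comparing the exponents of each weight gives
\begin{equation}\label{eq:split}
Pr(S)=\prod_{x\in S}Pr(x)\prod_{v\text{ splits }S}\frac1{W_v}.
\end{equation}
The payoffs are thus at most those for independent locations with the same
marginals, and $V\leq1/O$. By starting in $x$ with probability proportional to
$1/Pr(x)$, Searcher obtains $J\geq1/(n+O)$. So $V/J\leq1+n/O$, which suffices
if $O\geq\ln n-2\ln\ln n$. For smaller $O$ it suffices to prove that
\begin{equation}\label{eq:smallO}
1/J\leq 2e^O+2O^2+O .
\end{equation}

Call $x$ \emph{safe} if $o_x\leq1/(2O)$. At most $2O^2$ locations are unsafe.
If there are safe locations, let $S$ consist of all of them, together with one
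leaf from each maximal subtree without safe leaves. An internal node above a
safe leaf splits $S$, and every other node has at most one element of $S$
below it. So Lemma~\ref{lem:extend} applies.

To bound $Pr(S)$, hold a knockout tournament among the elements of $S$ along
the tree. At a node $v$ that splits $S$, two elements meet, at least one of
which is safe. A safe one $x_v'$ goes on and the other one $x_v$ is
eliminated. By~\eqref{eq:split} and the union bound,
\[
\frac1{W_v}=\frac{Pr(x_v,x_v')}{Pr(x_v)Pr(x_v')}
\geq\frac{Pr(x_v)+Pr(x_v')-1}{Pr(x_v)Pr(x_v')}
=1-o_{x_v}o_{x_v'}\geq1-\frac{o_{x_v}}{2O}.
\]
The $x_v$ are distinct, so the product of these numbers is at least $\frac12$.
Also $Pr(x)\geq e^{-o_x}$, and we find that $Pr(S)\geq\frac12e^{-O}$.

Give weight $2e^O$ to a backjumping search that begins with $S$, if there are
safe locations. For each unsafe $x$, give weight $1+o_x$ to one that begins in
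$x$. Every location receives a weighted payoff of at least one, and
normalizing gives~\eqref{eq:smallO}.
\end{proof}

\section{Depth-first Search and Rescue}\label{sec:dfs}

We now allow arbitrary factors. The first lemma records that Lidbetter's coin
tosses~\cite{L} still make sense.

\begin{lemma}\label{lem:dfs}
If Searcher is restricted to depth-first searches, then the value is $L$. She
has a strategy that uses every depth-first search and rescues every location
with probability exactly $L$. Moreover, $P_v\leq L_v\leq m_v$ and $L_v<1$ for
all $v$.
\end{lemma}
\begin{proof}
We use induction on the subtrees. At a node $v$ with children $a,b$ the
numbers
\[
\xi_a=\frac{1/L_a-P_b/L_b}{1-P_aP_b},\qquad
\xi_b=\frac{1/L_b-P_a/L_a}{1-P_aP_b}
\]
are positive and their sum is $w_v/L_v$. Searcher takes $X_a$ or $X_b$ first
with odds $\xi_a:\xi_b$. A location in $X_a$ is rescued with probability
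$w_vL_a(\xi_a+\xi_bP_b)/(\xi_a+\xi_b)=L_v$, and the same holds for $X_b$. It
follows that $P_v\leq L_v\leq Pr_v(x)$ for $x\in X_v$, which gives the
inequalities. If Hider chooses between $X_a$ and $X_b$ with odds
$\frac{1-P_a}{L_a}:\frac{1-P_b}{L_b}$ and continues recursively, then every
depth-first search has payoff $L_v$, because $(1-P_a)+P_a(1-P_b)=1-P_aP_b$.
\end{proof}

Hence $V\geq L$ for all factors. A single factor above one, anywhere below the
root, makes the inequality strict.

\begin{theorem}\label{thm:iff}
We have $V=L$ if and only if all factors, except possibly that of the root,
are at most one.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:known}. Suppose that $V=L$ and that a node
$v$ with children $a,b$ and sibling $c$ has factor $w>1$. Let $y$ be optimal
for Hider. The strategy of Lemma~\ref{lem:dfs} is optimal, so every
depth-first search is a best response to $y$.

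Fix depth-first orders $\sigma_a,\sigma_b,\sigma_c$ of $X_a,X_b,X_c$. Put
$r_a=\sum_iy_{\sigma_a(i)}Pr_a(\sigma_a([i]))$ and define $r_b,r_c$ likewise.
We compare four openings, followed by the same depth-first continuation. Up to
a common positive multiple and a common additive term, the payoffs are
\begin{align*}
\sigma_a\sigma_b\sigma_c&:\ w(r_a+P_ar_b+P_aP_br_c), &
\sigma_b\sigma_a\sigma_c&:\ w(r_b+P_br_a+P_aP_br_c),\\
\sigma_c\sigma_a\sigma_b&:\ r_c+wP_c(r_a+P_ar_b), &
\sigma_a\sigma_c\sigma_b&:\ w(r_a+P_ar_c+P_aP_cr_b).
\end{align*}
The first three are depth-first, so their payoffs are equal. The first two
give $r_a=\lambda(1-P_a)$ and $r_b=\lambda(1-P_b)$ for some $\lambda$. This
comparison can be made at any internal node, and shows that $y$ has mass below
one child if and only if it has mass below the other. So $y$ has full support
and $\lambda>0$. The first and the third give
\[
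r_c=\lambda(1-P_c)\,\frac{w-P_v}{1-P_v}>\lambda(1-P_c).
\]
But then the fourth payoff exceeds the first by
$wP_a(1-P_b)\bigl(r_c-\lambda(1-P_c)\bigr)>0$, a contradiction.
\end{proof}

Two examples show how large the ratio $V/L$ can get.

\medbreak
\textbf{Exclusive pairs.}
Take $k$ pairs of sibling leaves of weight $2\varepsilon$, each pair below a
factor $1/(4\varepsilon)$, and let all other factors be one. The pairs are
independent. A location succeeds with probability $\frac12$ and a whole pair
with probability $\varepsilon$. The parent of a pair has
$m_v=1-\varepsilon$, so this is a distribution. A depth-first search opens
with a whole pair. As $\varepsilon\to0$ it rescues only its first location,
and therefore
\[
1/L\to\sum_{x}1/Pr(x)=4k .
\]
If Searcher goes through the pairs in random order and searches one random
member of each, then she rescues every location with probability $1/K$, where
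$K=2k/(1-2^{-k})$. So the lower bound $1/(KL)$ on $V/L$ comes arbitrarily
close to $2$, with all factors at least one.

\medbreak
\textbf{Factors on both sides of one.}
Let $Y$ be the previous tree for $k=10$, with the factor of its root changed
to $\varepsilon/4$. A \emph{block} is a node with factor $1/\varepsilon$ whose
children are the root of $Y$ and a leaf $x$ of weight $3\varepsilon/4$. Join
two blocks by a factor one. The test of Lemma~\ref{lem:valid} is passed. We
have $Pr(x)=\frac34$, and the probabilities of non-empty subsets of $Y$ are a
quarter of what they were. Again the first two locations of a depth-first
search succeed together with probability at most $\varepsilon$, so
$1/L\to2(\frac43+160)$.

Let Searcher take the blocks in random order. In each block she either
searches only $x$ or plays the previous strategy on $Y$, with odds
$\frac43:4K$. Put $Z=\frac43+4K=81.4115\ldots$ Once she is in a block, she
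rescues each of its locations with probability $1/Z$, and she gets through it
with probability at least $1/Z$. Hence $V\geq(1+1/Z)/(2Z)$, and $V/L>2.006$
for small~$\varepsilon$.

\medbreak
These examples are close to the worst possible. Our upper bound rests on an
inequality at a single node $v$ with children $a,b$. For every node $u$ put
$s_u=P_u/L_u$ and $z_u=1-m_u$. By Lemma~\ref{lem:dfs} we have
$P_u/m_u\leq s_u\leq1$. At $v$ we abbreviate
\[
m=m_a+m_b-m_am_b,\qquad
\alpha=\frac m{m_a}-1=\frac{m_bz_a}{m_a},\qquad
\beta=\frac m{m_b}-1=\frac{m_az_b}{m_b},
\]
so that $\alpha\beta=z_az_b=1-m\leq1$.

\begin{lemma}\label{lem:node}
For $m\leq t\leq1$ let $\phi_a=\frac{t-P_a}{m_a}$, $\phi_b=\frac{t-P_b}{m_b}$
and $\phi=\frac{t-P_aP_b}{m}$. Then
\[
(2+7s_a)\phi_a+(2+7s_b)\phi_b-(2+7s_v)\phi\ \geq\ 8\alpha\beta(s_a+s_b).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:L} we have $s_v(1-P_aP_b)=s_a(1-P_a)P_b+s_b(1-P_b)P_a$. Since
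$t-P_aP_b\leq t(1-P_aP_b)$ and $P_u\leq m_u$,
\[
s_v\phi\leq\frac tm\bigl(s_a(1-P_a)m_b+s_b(1-P_b)m_a\bigr).
\]
The expression $\phi_a-\frac tm(1-P_a)m_b$ is non-decreasing in $t$, and at
$t=m$ it is non-increasing in $P_a$. It is therefore at least its value at
$t=m$ and $P_a=m_a$, which is $\alpha z_a$. The same holds for $b$, so
\begin{equation}\label{eq:one}
s_a\phi_a+s_b\phi_b-s_v\phi\geq s_a\alpha z_a+s_b\beta z_b .
\end{equation}
Next put $\gamma=m_am_b/m=\frac1{1+\alpha}+\frac1{1+\beta}-1\leq1$. With
$p=P_a/m_a$ and $q=P_b/m_b$,
\begin{equation}\label{eq:two}
\begin{split}
\phi_a+\phi_b-\phi&=\tfrac tm(1+\alpha+\beta)-p-q+\gamma pq\\
&\geq1+\alpha+\beta-s_a-s_b+\gamma s_as_b,
\end{split}
\end{equation}
because $-p-q+\gamma pq$ is non-increasing in both variables on the unit
square. By \eqref{eq:one} and~\eqref{eq:two} it remains to show that
\[
2(1+\alpha+\beta-s_a-s_b+\gamma s_as_b)+7(s_a\alpha z_a+s_b\beta z_b)
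\geq8\alpha\beta(s_a+s_b).
\]
Both sides are affine in each of $s_a$ and $s_b$, so we check the corners of
the unit square. The corner $(0,0)$ is clear. For the others, note that
$\alpha z_a$ and $\beta z_b$ have geometric mean $\alpha\beta$. At $(1,0)$ the
left side is at least
$9\alpha z_a+2\beta z_b\geq6\sqrt2\,\alpha\beta\geq8\alpha\beta$, and $(0,1)$
is symmetric. At $(1,1)$ we use $\alpha z_a+\beta z_b\geq2\alpha\beta$ and
\[
\alpha+\beta-1+\gamma=\frac{\alpha^2}{1+\alpha}+\frac{\beta^2}{1+\beta}
\geq\frac{(\alpha+\beta)^2}{2+\alpha+\beta}
\geq\frac{4\alpha\beta}{2+2\sqrt{\alpha\beta}}\geq\alpha\beta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dfs}
If all factors are at least one, then $L\leq V\leq2L$, and the constant $2$ is
best possible. For arbitrary factors $L\leq V\leq\frac{17}8L$, and
$\frac{17}8$ cannot be replaced by $2.006$.
\end{theorem}
\begin{proof}
Only the upper bounds remain to be proved. We push the factors that exceed one
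down to the leaves. This helps Searcher and produces a tree to which
Theorem~\ref{thm:known} applies.

Define numbers $t_v\in[m_v,1]$ and new weights $w_v^+$ from the top down,
starting with $t_v=1$ at the root. If $v$ has children $a,b$, put $t=t_v/w_v$
and
\[
w_v^+=\min(1,1/t),\qquad t_a=t_b=\min(1,t).
\]
At a leaf put $w_x^+=w_x/t_x$. We have $t\geq m_v/w_v=m$, so indeed
$t_a\geq m\geq m_a$. The last inequality is strict if $a$ is a leaf. So the
new leaf weights are below one and the new factors are at most one. We mark
all quantities of the new tree by a plus. Since $w_v^+/t_a=w_v/t_v$ and
$t_a=t_b\leq1$, induction gives
\[
Pr_v^+(S)\geq Pr_v(S)/t_v\qquad\text{for }\emptyset\neq S\subset X_v .
\]
It follows that $P_v^+\geq P_v$ and that $V\leq V^+=L^+$. We compare
\[
D_v=\frac{t_v-P_v}{L_v}\qquad\text{and}\qquad D_v^+=\frac{1-P_v^+}{L_v^+}.
\]
At the root $L^+/L\leq D_v/D_v^+$. It is therefore enough to prove, for all
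$v$, that
\begin{align}
2D_v^+-D_v&\geq\frac{t_v}{m_v}-1
 &&\text{if all factors are at least one,}\label{eq:inv2}\\
17D_v^+-8D_v&\geq(2+7s_v)\,\frac{t_v-P_v}{m_v}
 &&\text{for arbitrary factors.}\label{eq:inv17}
\end{align}
At a leaf $D_x=D_x^+=t_x/w_x-1$ and both hold with equality. Let $v$ have
children $a,b$ that satisfy them. Note that $t_v/m_v=t/m$ and
$(t_v-P_v)/m_v=(t-P_aP_b)/m$.

First suppose that $t\leq1$, which is always so if all factors are at least
one. Then $w_v^+=1$ and $D_v^+=D_a^++D_b^+$. Formula~\eqref{eq:L} can be
rewritten as $w_v/L_v=1/L_a+1/L_b-(s_a+s_b-s_v)$. Since $D_v=tw_v/L_v-s_v$ and
$1-t\leq\alpha\beta$, we get
\[
D_v=D_a+D_b+(1-t)(s_a+s_b-s_v)\leq D_a+D_b+\alpha\beta(s_a+s_b).
\]
Now~\eqref{eq:inv17} follows from Lemma~\ref{lem:node}. For~\eqref{eq:inv2} we
use $t\geq m$ and $\alpha+\beta\geq2\sqrt{\alpha\beta}\geq2\alpha\beta$ to get
\[
2D_v^+-D_v\geq\frac tm(2+\alpha+\beta)-2-2\alpha\beta\geq\frac tm-1 .
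\]

Now suppose that $t>1$, so that $t_a=t_b=1$. Put
$\kappa=(t-P_aP_b)/(1-P_aP_b)$. By~\eqref{eq:L} we have $D_v=\kappa(D_a+D_b)$
and
\[
D_v^+=\frac{t-P_a^+P_b^+}{1-P_a^+P_b^+}\,(D_a^++D_b^+)
\geq\kappa(D_a^++D_b^+).
\]
The induction hypothesis and Lemma~\ref{lem:node}, applied with $1$ in place
of $t$, give
\[
17(D_a^++D_b^+)-8(D_a+D_b)\geq(2+7s_v)\frac{1-P_aP_b}m .
\]
Multiplying by $\kappa$ yields~\eqref{eq:inv17}.
\end{proof}

\section{Search and Rescue on correlated pairs}\label{sec:hard}

We say that a tree is \emph{paired} if all its factors are one, except at
nodes whose children are both leaves. Its locations form mutually independent
pairs and singletons. If the factor of a pair is above one, then Searcher
gains by visiting one of its members early, and she has to decide which one.
We let this decision orient an edge of a graph.

An orientation of a graph with positive integer edge weights is
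\emph{balanced} if the incoming and outgoing weights are equal at every
vertex. Such orientations are also called circulating, and the next lemma is
known, see~\cite{BCW}. We include a short proof.

\begin{lemma}\label{lem:orient}
It is NP-hard to decide whether a graph has a balanced orientation, even if
the weights are written in unary.
\end{lemma}
\begin{proof}
It is NP-hard to decide whether positive integers $b_i$ with sum $kB$, written
in unary, can be divided over $k\geq3$ bins with sum $B$ each~\cite{GJ}. Take
a vertex for each item and each bin, and two more vertices $p,q$. Join item
$i$ to every bin with weight $b_i$ and to $p$ with weight $(k-2)b_i$. Join
every bin to $q$ with weight $(k-2)B$, and $q$ to $p$ with weight $k(k-2)B$.
After reversing all edges if necessary, we have $q\to p$. Balance at $p$ and
$q$ then says that $p$ points to all items and all bins point to $q$. Given
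this, balance at an item says that exactly one bin points to it. Balance at a
bin says that it points to items of total size $B$.
\end{proof}

\textbf{The game of a graph.}
Take a graph with vertices $1,\ldots,r$, at least one edge, and edge weights
$d_e$ with sum $d$. After scaling, the weights are multiples of four. For each
edge $e=\{i,j\}$ we create a pair of locations $(e,i)$ and $(e,j)$. The
location $x=(e,i)$ has \emph{length} $\ell_x=i\,d_e$. Let $\tau\geq3d\geq12$
be the total length of the paired locations. We add $N=4\tau^4$ single
locations of length one, the \emph{fillers}. Put $T=N+\tau$ and
$\delta=T^{-4}$. The leaf weights and the factors of the pairs are
\[
w_x=\frac1{1+\delta\ell_x},\qquad w_e=1+\delta^3d_e .
\]
The pairs and the fillers are joined into a tree in any way, by factors one.
Since $1-w_x\geq\delta/2$ and $\delta^3d_e\leq\delta^2/4$, we have
$m_e\leq(1+\delta^2/4)(1-\delta^2/4)<1$. So this is a distribution.

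Let $V_0$ be the value of the game with all $w_e$ replaced by one. Clearly
$V\geq V_0$. Let $y$ be the Hider strategy $y_x=\ell_x/T$, which is
proportional to $(1-w_x)/w_x$.

For a search $\sigma$, let $C_x$ be the total length up to and including $x$.
Whatever the order,
\begin{equation}\label{eq:Cbar}
\sum_xy_xC_x=\bar C:=\frac T2+\frac1{2T}\sum_x\ell_x^2,
\qquad\frac T2+\frac12\leq\bar C\leq\frac T2+1 .
\end{equation}
The member of a pair that is searched first is its \emph{leader}. Let $S_e$ be
the total length before the leader of $e$, and call
\[
\Phi(\sigma)=\sum_ed_eS_e
\]
the \emph{delay} of the search. The payoff against $y$ is nearly an affine
function of the delay, namely $F(z)=V_0+\delta^3d-T^{-13}z$.

\begin{lemma}\label{lem:linear}
For every search $\sigma$ and location $x$,
\begin{gather}
\Pi(\sigma,x)\leq1-\delta C_x+2\delta^2T^2,\label{eq:first}\\
\Pi(\sigma,y)\geq V_0\geq1-\delta\bar C,\label{eq:V0}\\
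|\Pi(\sigma,y)-F(\Phi(\sigma))|\leq T^{-14}.\label{eq:second}
\end{gather}
\end{lemma}
\begin{proof}
Write $\Pi(\sigma,x)=R_xG_x$, where $R_x$ is the product of the leaf weights
and $G_x$ the product of the factors. Let $b_x\leq T$ be the sum of $d_e$ over
the pairs whose leader is searched no later than $x$. Then
\begin{gather*}
1-\delta C_x\leq R_x\leq\frac1{1+\delta C_x}\leq1-\delta C_x+\delta^2T^2,\\
1+\delta^3b_x\leq G_x\leq\exp(\delta^3b_x)\leq1+\delta^3b_x+\delta^6T^2 .
\end{gather*}
This gives~\eqref{eq:first}, and also
$|\Pi(\sigma,x)-R_x-\delta^3b_x|\leq\delta^4T^2=T^{-14}$. By \eqref{eq:tele}
and Theorem~\ref{thm:known} we have $\sum_xy_xR_x=V_0$, which
gives~\eqref{eq:V0}. Finally $\sum_xy_xb_x=\sum_ed_e(T-S_e)/T=d-\Phi(\sigma)/T$,
which gives~\eqref{eq:second}.
\end{proof}

\textbf{Delay and balance.}
A search defines an orientation $\omega$ of the graph: the edge $e$ points to
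the vertex $\omega_e$ for which $(e,\omega_e)$ is the leader. If the leader of
$f$ precedes that of $e$, then it contributes $d_ed_f\omega_f$ to the delay.
Let $N_e$ be the number of fillers before the leader of $e$. Summing over
unordered pairs of distinct edges, we find
\begin{equation}\label{eq:smith}
\Phi(\sigma)\geq Q(\omega)+\sum_eN_e,\qquad\text{where }
Q(\omega)=\sum_{\{e,f\}}d_ed_f\min(\omega_e,\omega_f).
\end{equation}
We have $\Phi(\sigma)=Q(\omega)$ if the search opens with all the leaders in
non-decreasing order of $\omega_e$. This is Smith's rule~\cite{S}. Note that
$0\leq Q(\omega)\leq d\tau\leq\tau^2/3$.

As is customary in scheduling~\cite{EEI}, we write $Q$ in terms of squares.
Let $H_j(\omega)$ be the total weight of the edges with $\omega_e\geq j$, and
let $h_j\leq d$ be half the sum of the weighted degrees of the vertices
$j,\ldots,r$. The \emph{imbalance}
\[
I(\omega)=\frac12\sum_{j=1}^r(H_j(\omega)-h_j)^2
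\]
is zero if $\omega$ is balanced. Otherwise it is at least $2$, because the
numbers $H_j-h_j$ are even and not all zero. We have
$\sum_jH_j^2=2Q+\sum_ed_e^2\omega_e$ and
$\sum_jh_jH_j=\sum_ed_e\sum_{j\leq\omega_e}h_j$. Expanding the squares gives
\begin{equation}\label{eq:Q}
Q(\omega)=Q_0+I(\omega)+
\sum_{x\text{ paired}}g_x\Bigl(\mathbf 1[x\text{ is a leader}]-\frac12\Bigr),
\end{equation}
with constants
\[
g_{(e,i)}=d_e\sum_{j\leq i}h_j-\frac12\,i\,d_e^2,\qquad
Q_0=\frac12\sum_{x\text{ paired}}g_x-\frac12\sum_jh_j^2 .
\]
Here $|g_x|\leq d\ell_x$, so $\sum|g_x|\leq\tau^2$. The last sum
in~\eqref{eq:Q} changes sign if $\omega$ is reversed. In particular
$Q_0\leq\tau^2/3$.

That last sum could outweigh the imbalance. The fillers prevent this. They
force an optimal Searcher with small expected delay to use both members of
each pair as the leader almost equally often.

\begin{lemma}\label{lem:no}
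If the graph has no balanced orientation, then $V\leq F(Q_0+1)+T^{-14}$.
\end{lemma}
\begin{proof}
Let $\mu$ be optimal for Searcher and let $\mathbf E$ denote expectation under
$\mu$. Since $V\leq\Pi(\mu,y)$, by~\eqref{eq:second} it suffices to show that
$\mathbf E\Phi>Q_0+1$. Suppose not. Then $\mathbf EN_e\leq Q_0+1\leq\tau^2$
for all $e$, by~\eqref{eq:smith}.

Every location has $\Pi(\mu,x)\geq V\geq V_0$. By \eqref{eq:first}
and~\eqref{eq:V0} this implies $\mathbf EC_x\leq\bar C+2\delta T^2$ for all
$x$. The $y$-average of the $\mathbf EC_x$ is $\bar C$ and $y_x\geq1/T$, so
\[
\mathbf EC_x\geq\bar C-2\delta T^3\geq T/2\geq N/2\qquad\text{for all }x .
\]
Let $x$ be the leader of its pair $e$ with probability $\lambda_x$. We have
$C_x\leq\tau+N_e$ if $x$ is the leader, and $C_x\leq\tau+N$ otherwise.
Therefore $N/2\leq2\tau^2+(1-\lambda_x)N$, that is,
$\lambda_x\leq\frac12+\frac1{2\tau^2}$. The same holds for the partner of $x$,
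so $|\lambda_x-\frac12|\leq\frac1{2\tau^2}$. All orientations have imbalance
at least $2$. Now \eqref{eq:smith} and~\eqref{eq:Q} give
$\mathbf E\Phi\geq Q_0+2-\frac12$, a contradiction.
\end{proof}

For the converse we need a strategy with small delay that makes Hider exactly
indifferent. We start from the classical device of mixing a search with its
reverse~\cite{AG}, and then adjust it.

\begin{lemma}\label{lem:yes}
If the graph has a balanced orientation, then $V\geq F(Q_0)-T^{-14}$.
\end{lemma}
\begin{proof}
Let $\omega$ be balanced and let $\omega'$ be its reverse. Let $U$ and $U'$
list their leaders in non-decreasing order of the vertices. Each paired
location is in exactly one of these lists. Let $\mathcal M$ be the set of
mixed strategies that open with $U$ or with $U'$, each with probability
$\frac12$, and that are invariant under permutations of the fillers.

After the opening all factors have been collected. By~\eqref{eq:tele} the
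order of the remaining locations does not affect the payoff against $y$. So
$\Pi(\mu,y)$ is the same number $\bar V$ for all $\mu\in\mathcal M$. The
expected delay is $\frac12(Q(\omega)+Q(\omega'))=Q_0$, and~\eqref{eq:second}
gives $\bar V\geq F(Q_0)-T^{-14}$. We show that some $\mu\in\mathcal M$
rescues every location with probability $\bar V$.

Call $\mu\in\mathcal M$ \emph{feasible} if $\Pi(\mu,x)\leq\bar V$ for all
paired $x$. To find a feasible strategy, list $U$, then the fillers in random
order, then $U'$ backwards. Search this list from front to back or from back
to front, with equal probability. A paired location has
$\mathbf EC_x=\frac12(T+\ell_x)\geq\bar C+1$ by~\eqref{eq:Cbar}, since
$\ell_x\geq4$. By \eqref{eq:first} and~\eqref{eq:V0} its rescue probability is
at most $1-\delta\bar C\leq\bar V$.

The feasible strategies form a compact set. Choose one, $\mu$, that minimizes
the common rescue probability $\rho$ of the fillers. Suppose that
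$\Pi(\mu,x)<\bar V$ for a paired $x$. The $y$-average of the rescue
probabilities is $\bar V$, so $\rho>\bar V>\Pi(\mu,x)$. Payoffs do not
increase along a search, so with positive probability $x$ comes after some
filler. In such a search $x$ is not part of the opening, and we can move it to
just before the first filler. This multiplies the payoffs of the locations
that it overtakes by $w_x<1$, and changes no other payoff except that of $x$.
If Searcher makes this move with a small probability whenever it is available,
then her strategy stays feasible and $\rho$ decreases. This is a
contradiction. So all paired locations are rescued with probability $\bar V$,
and by taking the $y$-average, so are the fillers.
\end{proof}

\begin{theorem}\label{thm:hard}
It is NP-hard to compute the value of the SR game on $n$ unordered locations
to within an additive error $n^{-14}$. This holds even for paired trees with
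all factors in $[1,1+n^{-11}]$, whose weights are fractions with numerator and
denominator at most $n^{13}$. In particular, computing the value is strongly
NP-hard, and there is no fully polynomial approximation scheme unless
P${}={}$NP.
\end{theorem}
\begin{proof}
If the edge weights are unary, then the game of the graph and the rational
number $F(Q_0)$ can be computed in polynomial time, the latter by
Theorem~\ref{thm:known}. We have $N\leq n\leq T$, so
$T/n\leq1+1/(4\tau^3)$ and $(T/n)^{14}<2$. The factors are at most
$1+T^{-11}\leq1+n^{-11}$. Numerators and denominators are at most
$T^{12}+T\leq n^{13}$. The bounds of Lemmas \ref{lem:no} and~\ref{lem:yes}
differ by $T^{-13}-2T^{-14}>2n^{-14}$. An approximation of $V$ to within
$n^{-14}$ therefore decides the problem of Lemma~\ref{lem:orient}. Since
$V\leq1$, so does an approximation with relative error $n^{-14}$.
\end{proof}

It is then also NP-hard to list an optimal Searcher strategy, since the value
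can be read off from it. If we replace the factors $1+\delta^3d_e$ by
$1-\delta^3d_e$, then the game is solved by~\eqref{eq:L}. It is the sign of
the correlation that makes the game hard.

\section{Conclusion}

For the SR game on the unordered leaves of a non-degenerate pseudo-Bayesian
tree, the bound of one on the Bayesian factors is a true threshold.
Lidbetter's formula fails as soon as one factor below the root exceeds it, and
the game is strongly NP-hard immediately above it. The formula does remain a
good approximation, and depth-first search has a constant guarantee where
backjumping has none. We have not determined the worst-case ratio $V/L$ for
factors on both sides of one. It lies between $2.006$ and $2.125$.

\begin{thebibliography}{99}
\bibitem{AG} S.~Alpern and S.~Gal, \emph{The Theory of Search Games and
Rendezvous}, Kluwer, 2003.
\bibitem{BCW} H.~L. Bodlaender, G.~Cornelissen and M.~van der Wegen,
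\emph{Problems hard for treewidth but easy for stable gonality}, in
Graph-Theoretic Concepts in Computer Science (WG 2022), Springer, 2022.
\bibitem{BF} J.-T. Brethouwer and R.~Fokkink, \emph{Search and Rescue on a
poset}, arXiv:2312.06622, 2023.
\bibitem{EEI} W.~L. Eastman, S.~Even and I.~M. Isaacs, \emph{Bounds for the
optimal scheduling of $n$ jobs on $m$ processors}, Management Sci., 11 (1964),
pp.~268--279.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and
Intractability}, Freeman, 1979.
\bibitem{GMS} R.~Ghuge, J.~Moondra and M.~Singh, \emph{Stochastic function
certification with correlations}, arXiv:2604.02611, 2026.
\bibitem{HL} L.~Hellerstein and T.~Lidbetter, \emph{A game theoretic approach
to a problem in polymatroid maximization}, arXiv:2104.10236, 2021.
\bibitem{L} T.~Lidbetter, \emph{Search and rescue in the face of uncertain
threats}, European J. Oper. Res., 285 (2020); arXiv:1902.05432.
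\bibitem{LL} T.~Lidbetter and K.~Lin, \emph{A search game on a hypergraph with
booby traps}, arXiv:1903.12231, 2019.
\bibitem{LX} T.~Lidbetter and Y.~Xie, \emph{The search and rescue game on a
cycle}, arXiv:2208.00482, 2022.
\bibitem{S} W.~E. Smith, \emph{Various optimizers for single-stage
production}, Naval Res. Logist. Quart., 3 (1956), pp.~59--66.
\end{thebibliography}
\end{document}
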